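\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{hyperref}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\head}[1]{\par\vspace{2mm}\noindent{\bf #1}}
\newcommand{\prf}[1]{\par\vspace{2mm}\noindent{\it #1}}
\newcommand{\back}{\par\vspace{2mm}}

\begin{document}

\title{Ellipsoids Minimize the Communication Complexity of General
Probabilistic Theories with Two-Outcome Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The classical communication needed to imitate the transmission of a physical
system depends on the shape of its state space. We ask which shape is the
cheapest. We consider general probabilistic theories of dimension $n\ge2$ in
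which the receiver chooses among all two-outcome measurements, and we use the
asymptotic communication complexity of Montina, Pfaffhauser and Wolf. For
noiseless channels, and for depolarizing channels of any given nonzero
visibility, we compute the minimum over all theories of dimension $n$ and prove
that only ellipsoids attain it. No symmetry or smoothness is assumed. In this
setting, the qubit is the only theory of dimension at least three whose
noiseless channel can be simulated with $\log_2(4/\sqrt e)\simeq1.2786$ bits
per use. Every other one needs more.
\end{abstract}

\maketitle

A general probabilistic theory describes a system by a convex set of
states~\cite{barrett}. A classical system has a simplex and a qubit has a ball,
but any convex body is admissible. Montina, Pfaffhauser and Wolf~\cite{mpw}
showed that, in every such theory, the asymptotic cost of classically simulating
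a channel is the smallest capacity in a certain set of classical channels.
Their result attaches a number of bits to every convex body, and this number is
invariant under affine maps. It is therefore possible to compare theories, and
to ask whether quantum theory has a special place among them.

Work on this cost has mostly dealt with one system at a time. Messages of two
bits are sufficient and necessary for a qubit~\cite{toner,renner}. Messages of
bounded length also suffice for a qutrit, but not for four-level quantum
systems~\cite{gois}, whereas the average length can be kept finite in every
finite-dimensional theory~\cite{castellano}. For a qubit with projective
measurements, the Kochen-Specker model~\cite{ks} gives an asymptotic cost of
$\log_2(4/\sqrt e)\simeq1.2786$ bits~\cite{montina}, and Ref.~\cite{mpw} asked
whether this is optimal. The dual problem was derived in Ref.~\cite{dual}, and
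a lower bound of $1.238$ bits was obtained numerically~\cite{hansen}. Balls of
other dimensions have been studied as carriers of
information~\cite{hyperbits,frenkel}. They have also been derived from symmetry
postulates~\cite{mueller} and as the extremal shapes for a prediction
task~\cite{predict}. To our knowledge, the minimization of the communication
complexity over theories has not been considered.

In this paper, we solve this minimization for two-outcome measurements, all of
which are assumed to be allowed. In each dimension $n\ge2$, and for
depolarizing noise of any strength short of complete erasure, the ball is the
only minimizer up to affine maps. The exact cost of the ball is obtained along
the way. The main step is a geometric inequality, by which a lower bound that is
tight for the ball can be transferred to an arbitrary convex body.

A theory of dimension $n$ is given by a compact convex set
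$K\subset\mathbb{R}^n$ with nonempty interior. A measurement with outcomes
$\pm1$ is an affine function $g:K\to[-1,1]$, whose value is the mean outcome.
For a qubit, $K$ is the Bloch ball, and these measurements are the mixtures of
projective and trivial ones. Alice sends a state to Bob through the
depolarizing channel
\be\label{channel}
{\cal L}(x)=\gamma x+(1-\gamma)x_0,\qquad 0<\gamma\le1,
\ee
where $x_0$ is any point of $K$. The channel is noiseless for $\gamma=1$.

A game $\bf G$ consists of finitely many states $x_s$ and measurements $g_m$.
Consider the classical channels from $s$ to an array ${\bf w}$ of signs $w_m$
such that
\be\label{constraints}
\Ex[w_m|s]=g_m({\cal L}(x_s))\quad\text{for all }s,m,
\ee
and let ${\cal D}({\bf G})$ be the least of their capacities. By Theorem~1 of
Ref.~\cite{mpw}, this is the least communication per game with which many
copies of $\bf G$ can be exactly simulated, given shared randomness. As in that
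reference, the cost of the channel is obtained by letting the game grow.
\head{Definition.} The two-outcome communication complexity
${\cal D}({\cal L})$ is the supremum of ${\cal D}({\bf G})$ over all games with
states in $K$ and two-outcome measurements.
\back
We use natural logarithms and convert to bits only in numerical values. Let
$\Sph$ be the unit sphere of $\mathbb{R}^n$, $n\ge2$. Integrals over $\Sph$
refer to the uniform probability measure. The inner product and norm of
$L^2(\Sph)$, for scalar or vector functions, are $\langle\cdot,\cdot\rangle$
and $\|\cdot\|$. We fix a pole $e\in\Sph$ and write $t=e\cdot u$ and
$\sgn_k(v)=\sgn(k\cdot v)$. For $0<a\le\infty$, let
\be\label{rho}
\rho_a(t)=\frac{t+\sqrt{a^{-2}+t^2}}{\int\sqrt{a^{-2}+t^2}\,du},\quad
\gamma(a)=\frac{\int|t|\,du}{\int\sqrt{a^{-2}+t^2}\,du}.
\ee
The function $\gamma(a)$ is an increasing bijection from $(0,\infty]$ to
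$(0,1]$. Thus, we can define $D_n$ by
\be\label{Dn}
D_n(\gamma(a))\equiv\int\rho_a(t)\ln\rho_a(t)\,du .
\ee
The following protocol for the unit ball is the Kochen-Specker model when $n=3$
and $a=\infty$. Its noisy form is modeled on the planar solutions of
Ref.~\cite{mpw}.
\head{Hemisphere protocol.} Given a pure state $u\in\Sph$, Alice draws
$k\in\Sph$ with density $\rho_a(u\cdot k)$. To measure along $v\in\Sph$, Bob
outputs $\sgn(k\cdot v)$.
\head{Lemma 1.} If $K$ is the unit ball and $x_0=0$, then
${\cal D}({\cal L})\le D_n(\gamma)$.
\prf{Proof.} Choose $a$ with $\gamma(a)=\gamma$. Only the odd part of $\rho_a$
contributes to the mean output. Since
$\int(u\cdot k)\sgn(k\cdot v)dk=(u\cdot v)\int|t|\,du$, this mean is
$\gamma\,u\cdot v$. Every state is a mixture of pure states, and every
measurement is a mixture of the functions $x\mapsto v\cdot x$ and $\pm1$.
Hence, in any game, an array obeying Eq.~(\ref{constraints}) can be generated
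from $k$. For each state, the distribution of $k$ has relative entropy at most
$D_n(\gamma)$ with respect to the uniform one. This bounds the capacity of
$s\to k$, and therefore that of $s\to{\bf w}$~\cite{cover}. $\square$
\back
Our main result is that no theory of the same dimension does better, and that
no other shape does as well.
\head{Theorem 1.} Let $K$ be a theory of dimension $n\ge2$ and ${\cal L}$ the
channel~(\ref{channel}). Then the two-outcome communication complexity
satisfies
\be\label{main}
{\cal D}({\cal L})\ge D_n(\gamma).
\ee
Equality holds if and only if $K$ is an ellipsoid and, in the case $\gamma<1$,
$x_0$ is its center.
\back
The inequality has a quantitative version. For a convex body $C=-C$, let $d(C)$
be its Banach-Mazur distance from the ball. This is the least $\lambda$ such
that $C$ lies between a centered ellipsoid and its dilate by $\lambda$.
\head{Theorem 2.} There is a constant $c(n,\gamma)>0$ such that, under the
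assumptions of Theorem~1,
\be\nonumber
{\cal D}({\cal L})\ge D_n(\gamma)+c(n,\gamma)\,[\ln d(K-K)]^{n+1},
\ee
where $K-K=\{x-x':x,x'\in K\}$.
\back
The two theorems rest on three further lemmas. All the proofs are in the
appendix. A function $T$ on $[-1,1]$ acts on functions on the sphere by
$Tf(u)=\int T(u\cdot v)f(v)dv$. It multiplies the spherical harmonics of degree
$l$ by a number $\Lambda_l$. The eigenvalue of $-\Delta$ on these harmonics is
$\mu_l=l(l+n-2)$. For $b>0$, let
\be
P_b(t)=\big(\sqrt{1+b^2}-bt\big)^{1-n}.
\ee
We call a kernel {\it admissible} if it has the form
\be\label{admissible}
T(t)=\int_0^\infty\omega(b)\,\frac{P_b(t)-P_b(-t)}{2b}\,db,
\ee
where the weight $\omega\ge0$ has bounded support and a finite, nonzero
integral. Admissible kernels are odd, continuous and strictly increasing.
\head{Lemma 2.} For an admissible kernel and odd $l\ge3$, we have
$0<\Lambda_l\le\Lambda_3<\Lambda_1$ and
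\be\label{convexity}
\Lambda_1-\Lambda_l\le\frac{\mu_l-\mu_1}{2n+4}\,(\Lambda_1-\Lambda_3).
\ee
For finite $a$, the kernel $T_a$ with weight
$\omega(b)=(1-b^2/a^2)^{(n-3)/2}$ on $(0,a)$ satisfies
\be\label{arsinh}
T_a\sgn_e=\arsinh(at)=\ln\rho_a+\ln Z_a,
\ee
where $Z_a=\int\sqrt{1+a^2t^2}\,du$.
\back
Given a function $p$ on $\Sph$, let $p^*$ be the nondecreasing function of $t$
that has the same distribution of values.
\head{Lemma 3.} Let $p$ be a probability density on $\Sph$, let $|f|\le1$, and
let $T$ be admissible. Then
\be\label{deficit}
\delta_T(p,f)\equiv\langle p^*,T\sgn_e\rangle-\langle p,Tf\rangle\ge0 .
\ee
If $\delta_T(p,f)=0$ and $p$ is not constant, there is $k\in\Sph$ such that
$f=\sgn_k$ and $p$ is a nondecreasing function of $k\cdot u$. Furthermore, for
finite $a$,
\be\label{entropy}
\begin{split}
\int p\ln p={}&\langle p,T_af\rangle-\ln Z_a\\
&+\delta_{T_a}(p,f)+\int p^*\ln\frac{p^*}{\rho_a}.
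\end{split}
\ee
\back
The last two terms of Eq.~(\ref{entropy}) are nonnegative. Suppose that some
states and measurements are labeled by points $u$ and $v$ of the sphere, and
that $u$ is uniformly distributed. Let $p$ be Bob's posterior density of $u$
and let $f(v)$ be his answer to the measurement $v$. On averaging,
Eq.~(\ref{entropy}) bounds the communicated information from below by a linear
function of the mean outcomes. It is thus a dual bound of the kind introduced in
Ref.~\cite{dual}, and the hemisphere protocol saturates it. The bound does not
refer to the shape of $K$, so the problem is to find a good labeling. We denote
by $C^\circ=\{y:x\cdot y\le1\ \forall x\in C\}$ the polar body of $C$.
\head{Lemma 4.} There is $c_n>0$ with the following property. For every convex
body $C=-C$ in $\mathbb{R}^n$, there are odd continuous maps $x:\Sph\to C$ and
$y:\Sph\to C^\circ$ such that every admissible kernel satisfies
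\be\label{labeling}
\langle x,Ty\rangle\ge\Lambda_1+c_n(\Lambda_1-\Lambda_3)[\ln d(C)]^{n+1}.
\ee
\back
For the ball, the labeling $x(u)=y(u)=u$ gives exactly $\Lambda_1$. Thus, every
other symmetric body scores strictly higher than the ball in the very test that
was designed for the ball. The proof labels a state and a measurement that is
certain on it by the direction of $Mx+y$, following Minty's parametrization of
monotone maps~\cite{minty}. The matrix $M$ is chosen by a fixed-point argument
that removes the first harmonics of an error term, in the spirit of Hersch's
balancing method~\cite{hersch}. Averaged inequalities of a similar flavor for
plane curves are discussed in Ref.~\cite{tabachnikov}.

Let us illustrate the theorems with the noiseless channel. Here $\rho_\infty$
is proportional to $t_+=\max(t,0)$. Differentiating
\be\nonumber
\int t_+^\alpha\,du=
\frac{\Gamma(\frac{\alpha+1}2)\Gamma(\frac n2)}
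{2\sqrt\pi\,\Gamma(\frac{n+\alpha}2)}
\ee
at $\alpha=1$, we find
\be\label{noiseless}
D_n(1)=\ln\frac{2\sqrt\pi\,\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}
-\frac{\psi(\frac{n+1}2)-\psi(1)}2,
\ee
where $\psi=\Gamma'/\Gamma$. For $n=2,3,4$ this is $\ln(2\pi/e)$,
$\ln(4/\sqrt e)$ and $\ln(3\pi)-4/3$, that is, $1.2088$, $1.2786$ and $1.3129$
bits. The limit for large $n$ is $1.4094$ bits. The first value is the one
extrapolated from finite planar games in Ref.~\cite{mpw}, and the second is the
cost of the protocol of Ref.~\cite{montina}. The derivative of
Eq.~(\ref{noiseless}) with respect to $n$ is
$\frac12[\psi(\frac{n+1}2)-\psi(\frac n2)-\frac12\psi'(\frac{n+1}2)]$, which is
positive because $\psi$ is strictly concave. Theorem~1 then gives the following
statement.
\head{Corollary.} Let $n\ge2$. If the noiseless channel of a finite-dimensional
theory has two-outcome communication complexity at most $D_n(1)$, then either
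the theory has dimension smaller than $n$, or it is an $n$-dimensional
ellipsoid. In particular, the qubit is the only theory of dimension at least
three that costs at most $\log_2(4/\sqrt e)$ bits.
\back
The integrals for the noisy qubit are elementary. With $a=\sinh(\phi/2)$, its
exact cost is given by
\be\nonumber
\begin{split}
\gamma&=\frac{\cosh\phi-1}{\sinh\phi+\phi},\\
D_3&=\frac{\phi\cosh\phi-\sinh\phi}{2(\sinh\phi+\phi)}
-\ln\frac{\sinh\phi+\phi}{4\sinh(\phi/2)}.
\end{split}
\ee

Two features of the setting matter. First, Bob must have access to all the
two-outcome measurements on $K$. The planar game of Ref.~\cite{mpw} with four
states and only two measurements costs one bit, which is below $D_2(1)$.
Second, the cost is the asymptotic one. The size of the message alphabet does
not single out the qubit, since a qubit requires four symbols~\cite{renner} and
four symbols also suffice for the tetrahedron.

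In conclusion, we have found the least two-outcome communication complexity of
a depolarizing channel among all theories of a given dimension $n\ge2$, and we
have shown that it characterizes the ball. In three dimensions, the shape of
the qubit state space thus follows from a minimum principle that involves
neither reversible transformations nor composite systems. The lower
bounds of Theorems~1 and~2 remain valid if Bob may also use measurements with
more outcomes, since this only adds games. We do not know whether the ball is
still the minimizer in that case. The opposite question is also left open. The
$n$-dimensional cube costs $n$ bits, and it would be interesting to know
whether any theory of dimension $n$ costs more.

\appendix
\section{Appendix}

\noindent{\it Proof of Lemma 2.}
We use polar coordinates $(r,u)$ on the hyperbolic space of dimension $n$, and
set $b=\sinh r$. Then $P_b(u\cdot v)$ is the Poisson kernel, so that $P_bf(u)$
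is the bounded harmonic function with boundary values $f$. Equivalently, $P_b$
is the density of the limiting direction of Brownian motion started at $(r,u)$.
By the skew-product decomposition~\cite{hsu}, the direction is a Brownian motion
on $\Sph$ run with an independent clock. The total time $\tau$ of this clock is
finite and positive. Hence, $P_b$ has eigenvalues $\Ex\,e^{-\mu_l\tau}$, and the
odd part of $P_b$ has the same eigenvalues for odd $l$. It follows that, for
odd $l$, $\Lambda_l$ is the value at $\mu_l$ of a positive, strictly decreasing,
convex function. Since $\mu_3-\mu_1=2n+4$, the inequalities follow.

The signed distance $\zeta$ of the point $(r,u)$ from the hyperplane orthogonal
to $e$ is given by $\sinh\zeta=bt$. A function of $\zeta$ is harmonic if its
derivative is proportional to $\cosh^{1-n}\zeta$. Matching the boundary values
$\pm1$, we obtain
\be\nonumber
P_b\sgn_e=\kappa\int_0^{bt}\!\frac{ds}{(1+s^2)^{n/2}},\quad
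\frac1\kappa=\int_0^\infty\!\!\frac{ds}{(1+s^2)^{n/2}}.
\ee
Thus, $T_a\sgn_e$ vanishes at $t=0$, and its derivative in $t$ is
\be\nonumber
\begin{split}
&\kappa\int_0^a\Big(1-\frac{b^2}{a^2}\Big)^{\frac{n-3}2}
\frac{db}{(1+b^2t^2)^{n/2}}\\
&\quad=\kappa a\int_0^\infty\frac{ds}{[1+(1+a^2t^2)s^2]^{n/2}}
=\frac a{\sqrt{1+a^2t^2}},
\end{split}
\ee
where we substituted $b=as/\sqrt{1+s^2}$. This gives the first equality in
Eq.~(\ref{arsinh}). The second is the definition of $\rho_a$. $\square$

\prf{Proof of Lemma 3.}
We use the rearrangement inequality on the sphere~\cite{bt,baernstein}. If $T$
is bounded and strictly increasing, and $p,f$ are integrable and bounded below,
then
\be\label{riesz}
\langle p,Tf\rangle\le\langle p^*,Tf^*\rangle .
\ee
If equality holds and neither function is constant, then $p=p^*\circ O$ and
$f=f^*\circ O$ almost everywhere, with the same orthogonal map $O$. (The usual
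statement has $T,p,f\ge0$. Adding constants changes both sides equally.)

Let $\hat u$ be the mirror image of $u$ in the hyperplane orthogonal to $e$.
The function $Tp^*$ is odd and depends only on $e\cdot v$. Therefore,
$2Tp^*(v)=Tp^*(v)-Tp^*(\hat v)$, which equals
\be\nonumber
\int_{e\cdot u>0}[T(u\cdot v)-T(\hat u\cdot v)]\,[p^*(u)-p^*(\hat u)]\,du .
\ee
For $e\cdot v>0$ this is nonnegative, and it is positive unless $p$ is
constant. Since $|f^*|\le1$, we get
$\langle Tp^*,f^*\rangle\le\langle Tp^*,\sgn_e\rangle$. For nonconstant $p$,
equality requires $f^*=\sgn_e$. Together with Eq.~(\ref{riesz}), this proves
Eq.~(\ref{deficit}) and its equality case. Finally,
\be\nonumber
\int p\ln p=\int p^*\ln\rho_a+\int p^*\ln\frac{p^*}{\rho_a},
\ee
and Eq.~(\ref{arsinh}) turns this into Eq.~(\ref{entropy}). $\square$

\prf{Proof of Lemma 4.}
We first construct a family of labelings, then select one, and finally estimate
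its score. Let
\be\nonumber
\Sigma=\{(x,y)\in C\times C^\circ:\ x\cdot y=1\}.
\ee
This set is compact, and every boundary point of $C$ occurs as some $x$. Let
$M$ be a real $n\times n$ matrix whose symmetric part $A=(M+M^T)/2$ is positive
definite. To each point of $\Sigma$ we assign the vectors
\be\nonumber
z=\tfrac12A^{-1/2}(Mx+y),\qquad \eta=\tfrac12A^{-1/2}(M^Tx-y).
\ee
They determine $(x,y)$, and $z+\eta=A^{1/2}x$. For any two points of $\Sigma$,
expansion gives
\be\label{split}
z\cdot z'-\eta\cdot\eta'=\tfrac12(x\cdot y'+x'\cdot y)\in[-1,1].
\ee
In particular, $|z|^2-|\eta|^2=1$.

The graph of the subdifferential of $\frac12\|\cdot\|_C^2$, where
$\|\cdot\|_C$ is the norm with unit ball $C$, consists of the nonnegative
multiples of the points of $\Sigma$. By Minty's theorem~\cite{minty}, the sum of
this maximal monotone map and the strongly monotone map $M$ is onto. Hence,
every $u\in\Sph$ can be written as $u=rz$, with $r>0$ and $z$ assigned to some
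point of $\Sigma$. For two such representations, Eq.~(\ref{split}) gives
\be\label{lipschitz}
|u-u'|^2-|r\eta-r'\eta'|^2\ge(r-r')^2 .
\ee
Taking $u=u'$ shows that the representation is unique. We have thus labeled all
of $\Sigma$ by odd maps $x(u)$ and $y(u)$, with
\be\nonumber
z(u)=R(u)\,u,\qquad R=1/r=\sqrt{1+|\eta|^2}.
\ee
By uniqueness and the compactness of $\Sigma$, these maps are jointly
continuous in $u$ and $M$.

By Eq.~(\ref{lipschitz}), $u\mapsto(r\eta,r)$ is a $1$-Lipschitz map into the
unit sphere of $\mathbb{R}^{n+1}$. (This is the familiar description of
spacelike sets in anti-de Sitter geometry as Lipschitz graphs~\cite{ads}.) Its
derivative along a unit tangent vector has length at most one and is orthogonal
to $(r\eta,r)$. So the last component of the derivative is at most
$\sqrt{1-r^2}=r|\eta|$ in modulus. Since $R$ is bounded, it is Lipschitz, and
\be\label{gradient}
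|\nabla R|\le R\,|\eta|\quad\text{almost everywhere.}
\ee

We now choose $M$. Define the matrix
\be\nonumber
N(M)=-\int u\,\eta(u)^T\,du .
\ee
Let $z_0=R_0u_0$ and $\eta_0$ belong to a point of $\Sigma$. By
Eq.~(\ref{split}), $\eta(u)\cdot\eta_0$ differs from $R(u)R_0\,u\cdot u_0$ by at
most one. Using $R\ge1$, $\int t^2du=1/n$ and $\int|t|du\le1/\sqrt n$, we obtain
\be\label{inward}
\begin{split}
z_0^TN\eta_0&=-R_0\int(u\cdot u_0)\,\eta(u)\cdot\eta_0\,du\\
&\le-R_0(R_0-\sqrt n)/n .
\end{split}
\ee
The left-hand side is a derivative. Indeed, fix $(x,y)\in\Sigma$ and consider
\be\nonumber
|z|^2=\tfrac14(Mx+y)^TA^{-1}(Mx+y)
\ee
as a function of $M$. Its derivative in the direction $V=A^{1/2}NA^{1/2}$ is
\be\label{derivative}
z^TN(z+\eta)-z^TNz=z^TN\eta .
\ee
This function of $M$ is also convex, because $q^TA^{-1}q$ is jointly convex in
$q$ and $A>0$.

Take $L>n$ so large that the convex set
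\be\nonumber
{\cal M}=\{M:\ A>0,\ |z|^2\le L\text{ on }\Sigma\}
\ee
is nonempty. This set is compact, for the following reasons. The bound
$|A^{1/2}x|=|z+\eta|\le2\sqrt L$ on the boundary of $C$ bounds $A$ from above.
Then $Mx+y=2A^{1/2}z$ is bounded, and so is $M$. Finally, the vectors $Mx+y$
point in every direction and obey $x\cdot(Mx+y)\ge1$. Hence, the eigenvalues of
$A^{-1}$ are at most $4L\max_C|x|^2$.

For every $M\in{\cal M}$, we have $M+\epsilon V(M)\in{\cal M}$ for small
$\epsilon>0$. Indeed, where $|z|^2\ge(n+L)/2$, the
derivative~(\ref{derivative}) is uniformly negative by Eq.~(\ref{inward}), and
elsewhere on $\Sigma$ the constraint is uniformly slack. Now send $M$ to the
point of ${\cal M}$ nearest to $M+V(M)$. This map is continuous, so it has a
fixed point $M$ by Brouwer's theorem. At that point,
$\operatorname{tr}[V^T(M'-M)]\le0$ for all $M'\in{\cal M}$. The choice
$M'=M+\epsilon V$ gives $V=0$, that is, $N=0$. We use this $M$ from now on. The
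odd function $\eta$ then contains only harmonics of degree at least three, and
Eq.~(\ref{inward}) shows that
\be\label{Rbound}
R\le\sqrt n .
\ee

Since $T$ is a symmetric operator, Eq.~(\ref{split}) gives
\be\nonumber
\langle x,Ty\rangle=\langle z,Tz\rangle-\langle\eta,T\eta\rangle .
\ee
By Lemma~2, $\langle\eta,T\eta\rangle\le\Lambda_3\|\eta\|^2$. Expanding the odd
function $z$ in harmonics and using Eq.~(\ref{convexity}), we also have
\be\nonumber
\langle z,Tz\rangle\ge\Lambda_1\|z\|^2
-\frac{\Lambda_1-\Lambda_3}{2n+4}\big(\|\nabla z\|^2-\mu_1\|z\|^2\big).
\ee
As $z=Ru$, we have $|\nabla z|^2=|\nabla R|^2+\mu_1R^2$. The last bracket is
therefore $\|\nabla R\|^2$, which is at most $n\|\eta\|^2$ by
Eqs.~(\ref{gradient}) and~(\ref{Rbound}). With $\|z\|^2=1+\|\eta\|^2$, we
conclude that
\be\label{score}
\langle x,Ty\rangle\ge\Lambda_1
+\frac{n+4}{2n+4}\,(\Lambda_1-\Lambda_3)\,\|\eta\|^2 .
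\ee

It remains to bound $\|\eta\|$ from below. On the boundary of $C$, the length
$|A^{1/2}x|$ lies between the numbers $R\pm|\eta|=\exp(\pm\arsinh|\eta|)$.
Hence, $\ln d(C)\le2\max|\eta|$. The function $|\eta|/R$ is $1$-Lipschitz by
Eq.~(\ref{lipschitz}). By Eq.~(\ref{Rbound}), its maximum $m<1$ is at least
$\ln d(C)/(2\sqrt n)$. We have $|\eta|\ge m/2$ within distance $m/2$ of a point
where this maximum is attained. So $\|\eta\|^2$ is at least $m^{n+1}$ times a
positive constant depending only on $n$. Now Eq.~(\ref{score}) gives
Eq.~(\ref{labeling}). $\square$

\prf{Proof of Theorems 1 and 2.}
We can assume that ${\cal D}({\cal L})$ is finite. Let $C=(K-K)/2$ and take the
maps $x(u)$ and $y(v)$ of Lemma~4. Choose measurably states $s(u)\in K$ such
that
\be\label{states}
x(u)=\tfrac12[s(u)-s(-u)].
\ee
This can be done by choosing a pair of states for each pair $\pm u$. Let
$h(y)=\max_{x\in K}x\cdot y$ and $\beta(y)=[h(y)-h(-y)]/2$. The affine function
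\be\nonumber
g_v(x)=y(v)\cdot x-\beta(y(v))
\ee
is a measurement, because its modulus on $K$ is at most $[h(y)+h(-y)]/2$, and
this is at most one for $y\in C^\circ$. Let $E(u,v)=g_v({\cal L}(s(u)))$. The
part of $E$ that is odd in $u$ is $\gamma\,x(u)\cdot y(v)$. So, for admissible
$T$,
\be\label{TE}
\iint T(u\cdot v)E(u,v)\,du\,dv=\gamma\langle x,Ty\rangle .
\ee

We claim that there is a random pair $(p,f)$, where $p$ is a probability
density and $|f|\le1$, such that
\be\label{model}
\Ex[p(u)f(v)]=E(u,v),\qquad \Ex\int p\ln p\le{\cal D}({\cal L}).
\ee
The first equation is understood after integration against continuous
functions of $(u,v)$. To see this, partition $\Sph$ into finitely many cells of
positive measure. Consider the game whose states and measurements are the
averages of $s(u)$ and $g_v$ over the cells. Draw $u$ uniformly, and generate
$\bf w$ from the cell of $u$ through an optimal channel for this game. Let $p$
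be the conditional density of $u$ given $\bf w$, and let $f(v)$ be the entry of
$\bf w$ for the cell of $v$. Then $\Ex\int p\ln p$ is the mutual information
between the cell and $\bf w$, so it is at most ${\cal D}({\cal L})$. By
Eq.~(\ref{constraints}), $\Ex[p(u)f(v)]$ is the average of $E$ over the product
of the two cells.

Let the diameters of the cells tend to zero, so that these averages converge to
$E$ in $L^1$. The pairs $(p,f)$ lie in a compact metrizable space, namely the
product of the probability measures on $\Sph$ and the unit ball of $L^\infty$,
both with the weak* topology. Thus, their laws converge along a subsequence. On
this space, $\iint F(u,v)p(u)f(v)$ is continuous for continuous $F$. The
relative entropy $\int p\ln p$, taken to be infinite for measures without a
density, is nonnegative and lower semicontinuous. The limit law therefore
satisfies Eq.~(\ref{model}).

Fix a finite $a$ with $\gamma(a)\le\gamma$, and let $\Lambda_l$ refer to $T_a$.
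The odd part of $\rho_a$ is linear in $t$, so
$\langle\rho_a,T_a\sgn_e\rangle=\gamma(a)\Lambda_1$. By Eq.~(\ref{arsinh}),
\be\nonumber
D_n(\gamma(a))=\gamma(a)\Lambda_1-\ln Z_a\le\gamma\Lambda_1-\ln Z_a .
\ee
We average Eq.~(\ref{entropy}) and use Eqs.~(\ref{model}), (\ref{TE})
and~(\ref{labeling}), together with Pinsker's inequality. The result is
\be\label{master}
\begin{split}
{\cal D}({\cal L})\ge{}&D_n(\gamma(a))
+\gamma c_n(\Lambda_1-\Lambda_3)[\ln d(C)]^{n+1}\\
&+\Ex\,\delta_T(p,f)+\tfrac12\Ex\Big(\int|p^*-\rho_a|\Big)^2,
\end{split}
\ee
with $T=T_a$. If $\gamma<1$, we choose $a$ with $\gamma(a)=\gamma$.

If $\gamma=1$, let $T_*$ be the admissible kernel with weight $2^{-n}$ on
$(0,1)$. For $a\ge2$, the kernel $T_a-T_*$ is admissible. Both
$\Lambda_1-\Lambda_3$ and $\delta_T$ are linear in the kernel and nonnegative on
admissible kernels. So Eq.~(\ref{master}) remains true when they refer to
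$T_*$. We can then let $a\to\infty$, because $\rho_a\to\rho_\infty$ uniformly.

In both cases, Eq.~(\ref{master}) holds with $\gamma(a)=\gamma$ and with an
admissible kernel $T$ that depends only on $n$ and $\gamma$. Since
$\Lambda_1>\Lambda_3$, this proves Eq.~(\ref{main}) and Theorem~2. The
conditions for equality stated in Theorem~1 are sufficient by Lemma~1 and
affine invariance.

Conversely, suppose that ${\cal D}({\cal L})=D_n(\gamma)$. By Theorem~2, $C$ is
an ellipsoid, and we choose coordinates in which it is the unit ball. Then
$h=1+\beta$ on $\Sph$. We still have to exclude the nonspherical bodies of
constant width. The maps $x(u)=y(u)=u$ satisfy Eq.~(\ref{labeling}), so we can
run the above argument with them. Now
\be\label{E1}
E(u,v)=v\cdot{\cal L}(s(u))-\beta(v).
\ee
The last two terms of Eq.~(\ref{master}) must vanish. Hence, $p^*=\rho_a$ and
$\delta_T(p,f)=0$ almost surely. By Lemma~3, there is a random $k\in\Sph$ such
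that $p(u)=\rho_a(k\cdot u)$ and $f=\sgn_k$. Denoting the law of $k$ by $q$, we
have, almost everywhere,
\be\label{E2}
E(u,v)=\int\rho_a(k\cdot u)\sgn(k\cdot v)\,q(dk).
\ee

Let ${\cal H}_l$ be the space of complex harmonics of degree $l$. We integrate
$E$ against $Y(u)Y'(v)$, where $Y\in{\cal H}_2$ and $Y'\in{\cal H}_l$ with odd
$l\ge3$. Equation~(\ref{E1}) gives zero, since its first term is linear in $v$
and its second does not depend on $u$. Equation~(\ref{E2}) gives
$\int YY'dq$, multiplied by the eigenvalue of the kernel $\rho_a$ on
${\cal H}_2$ and by that of the kernel $\sgn$ on ${\cal H}_l$. The former is
proportional to $\int\rho_a(t)(t^2-1/n)du$. It is nonzero because the even part
of $\rho_a$ is strictly increasing in $t^2$. The latter is proportional to
\be\nonumber
\int_0^1G_l(t)(1-t^2)^{\frac{n-3}2}dt=G_l'(0)/\mu_l,
\ee
where $G_l$ is the zonal polynomial of degree $l$ and we used its differential
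equation. This is nonzero because $0$ is a simple zero of $G_l$. Thus, $q$
annihilates the span of the products $YY'$.

This span is invariant under $O(n)$. It contains $\bar\xi^2\xi^l$, with
$\xi=k_1+ik_2$, and this function has a positive inner product with
$\xi^{l-2}\in{\cal H}_{l-2}$. The spaces ${\cal H}_j$ are irreducible and
pairwise inequivalent, so the span contains all of ${\cal H}_{l-2}$. It follows
that $q$ annihilates every odd harmonic, and hence that it is invariant under
$k\to-k$.

By Eq.~(\ref{E2}), $E$ is then odd in $u$. Integrating Eq.~(\ref{E1}) over $u$,
we find $\beta(v)=v\cdot o$, where $o={\cal L}(\int s\,du)$. So
$h(v)=1+v\cdot o$ on $\Sph$, and $K$ is the unit ball with center $o$.
Equation~(\ref{states}) now forces $s(u)=o+u$. Therefore, $o={\cal L}(o)$, which
means that $\gamma=1$ or $x_0=o$. $\square$

\end{document}
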